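\documentclass[10pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\RLCT}{{\rm RLCT}}
\newcommand{\WF}{{\rm WF}_{\!A}}
\newcommand{\supp}{{\rm supp}\,}
\newcommand{\vol}{{\rm vol}}

\title{Local Learning Coefficients Are Constant\\ along Complex Whitney Strata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The learning coefficient of a statistical model is the smallest of its local real log canonical thresholds. Lin raised the problem of locating this minimum and conjectured that the order of vanishing governs it. We disprove the conjecture and prove a replacement for real analytic models with analytic prior on a compact semianalytic parameter space. The Kullback-Leibler function, the prior and the boundary define a complex hypersurface. The local threshold and its multiplicity are constant on every connected component of the real part of a Whitney stratum of this hypersurface. They are also constant on connected sets of zeros along which one integer, the multiplicity of a Rees algebra, is constant. When the data are polynomials in $d$ variables whose product has degree $D$, the minimum is attained at one of at most $D^d$ endpoints of a generic complex regularization path. Finally, the large sample limit of the noise-free posterior has a real analytic density on each stratum.\\
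\noindent {\bf Keywords:} learning coefficient, real log canonical threshold, Whitney stratification, Rees algebra, analytic wave front set
\end{abstract}

\section{Introduction}
\label{sec:intro}

By the work of Watanabe \cite{W}, the marginal likelihood of a singular model is governed by the real log canonical threshold of its Kullback-Leibler function. This threshold is a minimum of local thresholds, taken over all parameters that represent the true distribution. The local thresholds are also used in their own right, as measures of complexity for trained networks \cite{LLC}. To compute the minimum one has to know how they vary from point to point. Homogeneity sometimes settles the matter \cite{Ao}. Otherwise, as in the latent class model of \cite[\S 5]{Lin}, the parameter space is divided into cases by hand. The purpose of this paper is to show that a suitable division always comes from complex equisingularity, and can be found without resolving any singularities.

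Let $f,\varphi,g_1,\ldots,g_l$ be real analytic functions on a connected open set $U\subset\R^d$, none identically zero. Assume that $\Omega=\{\omega\in U: g_1\geq 0,\ldots,g_l\geq 0\}$ is compact, and let $\V$ be the zero set of $f$ in $\Omega$. In statistics, $f$ is the Kullback-Leibler function and $|\varphi|$ is the prior. We study the Laplace integral and the zeta function
$$
Z(N)=\int_\Omega e^{-N|f|}\,|\varphi|\,d\omega,\qquad
\zeta(z)=\int_\Omega |f|^{-z}\,|\varphi|\,d\omega .
$$
Let $\RLCT_\Omega=(\lambda,\theta)$ be the smallest pole of $\zeta$ together with its multiplicity, so that $Z(N)$ has order $N^{-\lambda}(\log N)^{\theta-1}$. The local pair $\RLCT_x$ is obtained by inserting a smooth cutoff $\psi\geq 0$ with $\psi(x)>0$ and small support. It is $\infty$ if there is no pole. We write $(\lambda,\theta)<(\lambda',\theta')$ if $\lambda<\lambda'$, or if $\lambda=\lambda'$ and $\theta>\theta'$. Then $\RLCT_\Omega=\min_x\RLCT_x$, and a positive smooth factor in the prior changes none of these pairs \cite[Proposition 2.5]{Lin}.

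Lin conjectured that the connected components of the level sets of $\RLCT_x$ form a stratification, and that the same holds for the order of vanishing of $f$ \cite[Conjecture 2.9]{Lin}. For positive priors he conjectured that the first stratification refines the second, and he expected the minimum at a point of highest order. Example~\ref{ex:false} shows that each of these statements fails. Example~\ref{ex:real} shows a more serious difficulty. The threshold can jump along a smooth zero set on which the order is constant, even when $f$ satisfies the strict Thom condition at all real points. The cause of the jump lies in the complex domain.

We therefore let $F$ be the product $f\varphi g_1\cdots g_l$, extended to a complex neighborhood of $U$. Any other real analytic function with the same complex zeros may be used instead. Choose a complex analytic Whitney stratification of $\{F=0\}$ that is invariant under conjugation, such as the canonical one \cite{T}. The real points of a stratum form a real analytic manifold, and we call its connected components \emph{real strata}.

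We also need a numerical invariant. Let $J=\langle \partial_1F,\ldots,\partial_dF\rangle$ be the Jacobian ideal in the ring $(\mathcal O_x,\mathfrak m_x)$ of holomorphic germs at $x$. Define $e(x)$ to be the Hilbert-Samuel multiplicity of the Rees algebra $\mathcal O_x[JT]$ at the maximal ideal $\langle\mathfrak m_x,JT\rangle$. It is the sum of the mixed multiplicities of $\mathfrak m_x$ and $J$ \cite{Ve}. At a zero of a reduced $F$, the first two terms add up to the order of $F$. Thus $e(x)$ is the order of vanishing with correction terms.

\begin{thm}
\label{thm:main}
The pair $\RLCT_x$ is constant
\begin{enumerate}
\item[a.] on every real stratum, and
\item[b.] on every connected component of $\{x\in\V: e(x)=k\}$, for each integer $k$.
\end{enumerate}
\end{thm}

The singularities need not be isolated or nondegenerate, the prior may vanish, and the points may lie on the boundary of $\Omega$.

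Our second theorem locates the minimum without computing a stratification. Suppose that all the data, including $F$, are polynomials. For $u\in\R^d$, let $C_u\subset\C^d$ be the closure of the set
$$
\{\omega\in\C^d:\ F(\omega)\neq 0,\ \ \omega-u=c\,\nabla F(\omega)\ \mbox{ for some } c\in\C\}.
$$
This set consists of the complex critical points of $\frac12\sum(\omega_i-u_i)^2-\varepsilon\log F$ as $\varepsilon$ varies. We think of $C_u$ as a complex ridge regularization path, and of $P_u=C_u\cap\{F=0\}$ as its set of endpoints.

\begin{thm}
\label{thm:locate}
Let the data be polynomials and let $D=\deg F$. For all $u\in\R^d$ outside a proper algebraic subset, $P_u$ has at most $D^d$ points, and it meets every connected component of $\{x:\RLCT_x\leq(\lambda,\theta)\}$ for every finite pair $(\lambda,\theta)$. In particular,
$$
\RLCT_\Omega=\min_{x\in P_u\cap\Omega}\RLCT_x .
$$
\end{thm}

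The third theorem concerns the probability measures $\nu_N=Z(N)^{-1}e^{-N|f|}|\varphi|\,d\omega$ on $\Omega$. These are the posterior distributions with the empirical loss replaced by its expectation. Hwang \cite{Hw} found their limit when $\V$ is a union of manifolds with nondegenerate normal Hessians. In general, existence of the limit follows from the asymptotic expansion of Laplace integrals. We determine its structure.

\begin{thm}
\label{thm:limit}
Suppose that $\RLCT_\Omega$ is finite. Then $\nu_N$ converges weakly to a measure $\nu$ whose support is the set where $\RLCT_x$ is smallest, and
$$
\nu=\sum_S a_S\,\vol_S .
$$
The sum is over the real strata, $\vol_S$ is the Riemannian volume of $S$, and each density $a_S\geq 0$ is real analytic on all of $S$.
\end{thm}

So each real stratum either carries no mass, or carries a measure equivalent to its volume. In Section~\ref{sec:stat} we also let the true distribution vary. We show that the generic value of the learning coefficient can change only across an explicit discriminant.

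The closest earlier results concern the complex log canonical threshold. Varchenko \cite{Va} proved that it is constant in families of isolated singularities with constant Milnor number. For the behavior of multiplier ideals along Whitney strata, see \cite{DMST}. These results do not determine the real threshold, which can be larger than the complex one \cite{Sa} and can take different values on the same complex stratum. The real threshold is known to be invariant under blow-Nash and bi-Lipschitz equivalence \cite{J}, but our hypotheses supply no such equivalence. To our knowledge, the three theorems above are new.

The proofs treat the zeta function as a distribution in the cutoff $\psi$. The local threshold then records which Laurent coefficients have $x$ in their support. A theorem of Kashiwara \cite{K} bounds the analytic wave front sets of these coefficients, and Holmgren's uniqueness theorem restricts the places where their supports can end. This mechanism is classical in microlocal analysis. Singularities of products of complex powers were studied by Kashiwara and Kawai \cite{KK}, and propagation of supports appears in \cite{Bo} and \cite[Chapter VIII]{KS}. Our contribution is to apply it to thresholds and limiting posteriors. Section~\ref{sec:zeta} proves the wave front bound, and the next three sections prove the three theorems in turn.

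We end with some notation. For a holomorphic function $G\not\equiv0$, let $W_G$ be the closure of $\{(x,c\,dG(x)):c\in\C\}$ in the cotangent bundle, and let $\Lambda_G$ be the part of $W_G$ over $\{G=0\}$. The fiber of $\Lambda_G$ at $x$ consists of the limits of covectors $c_n\,dG(x_n)$ along complex sequences $x_n\to x$. Near $\{F=0\}$, the space $W_F$ has pure dimension $d+1$ and is the analytic spectrum of the Rees algebra of $J$. Hence $e(x)$ is the multiplicity of $W_F$ at $(x,0)$. Standard facts about semianalytic sets can be found in \cite{BM}.

\section{Zeta Functions as Distributions}
\label{sec:zeta}

In this section, we show that the normals to the sublevel sets of $\RLCT_x$ lie in $\Lambda_F$. The arguments here and in Section~\ref{sec:strata} are local, and compactness of $\Omega$ is used only in Corollary~\ref{cor:closed}.

We rely on two groups of known results.

\begin{thm}
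\label{thm:kashiwara}
Let $G\not\equiv 0$ be holomorphic near $x$, with $G(x)=0$.
\begin{enumerate}
\item[a.] {\rm (Kashiwara \cite[Theorem 5.3]{K})} If $(x,\xi)\notin\Lambda_G$, there is a differential operator $P$ with holomorphic coefficients near $x$, independent of $t$, such that $PG^t=0$ for all $t$ and the principal symbol of $P$ is nonzero at $(x,\xi)$.
\item[b.] {\rm (Ginsburg \cite[Theorem 3.2]{Gi})} The characteristic variety of the $\mathcal D$-module $\mathcal O[1/G]$ is the union of $\Lambda_G$ and the zero section. In particular, $\Lambda_G$ depends only on the set $\{G=0\}$.
\end{enumerate}
\end{thm}

Part (a) restates the fact that the characteristic variety of $\mathcal DG^t$ is contained in $W_G$.

Let $\WF(v)$ denote the analytic wave front set of a distribution $v$. It is not enlarged when $v$ is multiplied by an analytic function. A nonzero real covector $\xi$ is a \emph{normal} to a closed set $Z$ at $x\in Z$ if $\xi=dh(x)$ for some real analytic $h$ whose restriction to $Z$ has a local minimum at $x$.

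\begin{thm}[{\cite[\S\S 8.5--8.6]{Ho}}]
\label{thm:hormander}
Let $v$ be a distribution.
\begin{enumerate}
\item[a.] If $Pv=0$ and $P$ has analytic coefficients, then the principal symbol of $P$ vanishes on $\WF(v)$.
\item[b.] Every normal to $\supp v$ lies in $\WF(v)$.
\item[c.] If $v=a(s)\otimes\delta(y)$ and $\WF(v)$ contains no covector of the form $\sigma\cdot ds$, then $a$ is real analytic.
\end{enumerate}
\end{thm}

Part (b) is the microlocal form of Holmgren's theorem, and part (c) is a case of the rule for integrating along fibers.

To include the prior and the boundary, we need powers of several functions. Let $h_1,\ldots,h_m$ be real analytic and not identically zero near a point $x$ where $H=h_1\cdots h_m$ vanishes. Let $\chi$ be a function that depends only on the signs of the $h_j$. Consider
$$
v(z)=\chi\,|h_1|^{z_1}\cdots|h_m|^{z_m},\qquad {\rm Re}\,z_j>0 .
$$
We recall how $v$ is continued \cite{At}. Resolve the singularities of $H$ near $x$. With a partition of unity, $\langle v(z),\psi\rangle$ becomes a finite sum of integrals
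\begin{equation}
\label{eq:chart}
\int_{\R^d_{\geq0}}\ \prod_{i=1}^d\mu_i^{\tau_i+\kappa_i\cdot z}\ b(\mu,z)\,d\mu .
\end{equation}
Here $\tau_i$ and the entries of $\kappa_i$ are non-negative integers, and $b$ is smooth, compactly supported in $\mu$ and entire in $z$. Integration by parts continues $v$ meromorphically to $\C^m$.

Given $\alpha\in\Q^m$, let $L(w)$ be the product of the linear forms $\kappa_i\cdot w$, over all charts and indices for which $\tau_i+\kappa_i\cdot\alpha$ is a negative integer. Then
$$
A(w)=L(w)\,v(\alpha+w)
$$
is a holomorphic family of distributions near $w=0$. By a \emph{coefficient of $v$ at $\alpha$} we mean a finite linear combination of the Taylor coefficients of $A$.

Suppose that $\alpha_j\geq0$ for all $j>r$. Then every factor of $L$ involves one of $w_1,\ldots,w_r$. We may therefore set $w_j=0$ for $j>r$ and expand $A/L$ in Laurent series in the remaining variables, one after another. Since $L$ is homogeneous, each term of this expansion involves only one homogeneous part of $A$. These iterated Laurent coefficients are thus coefficients of $v$ at $\alpha$.

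\begin{prop}[{Compare \cite{KK}}]
\label{prop:wf}
For every coefficient $v_0$ of $v$ at $\alpha\in\Q^m$, the part of $\WF(v_0)$ over $x$ lies in $\Lambda_H$.
\end{prop}
\begin{proof}
Let $\xi$ be a real covector with $(x,\xi)\notin\Lambda_H$, and let $q$ be a common denominator of the $\alpha_j$. Consider the vectors $n$ of positive integers such that each $k_j=\alpha_j+n_j/q$ is a non-negative integer. These vectors are Zariski dense in $\C^m$. For such an $n$, put $G=\prod h_j^{n_j}$. Then
\begin{equation}
\label{eq:line}
v(\alpha+tn)=h_1^{k_1}\cdots h_m^{k_m}\ \chi'\,|G|^{t-1/q}
\end{equation}
for another function $\chi'$ of the signs. This holds for large ${\rm Re}\,t$, and hence as an identity of meromorphic families in $t$.

We have $\Lambda_G=\Lambda_H$ by Theorem~\ref{thm:kashiwara}(b). Let $P$ be the operator given by Theorem~\ref{thm:kashiwara}(a). Off $\{G=0\}$, the function $\chi'|G|^t$ is locally a constant multiple of a branch of $G^t$, so $P$ annihilates it there. When ${\rm Re}\,t$ exceeds the order of $P$, its derivatives up to that order are continuous and vanish on $\{G=0\}$. Hence $P(\chi'|G|^t)=0$ as a distribution. By continuation, $P$ annihilates every Laurent coefficient of $\chi'|G|^t$. By Theorem~\ref{thm:hormander}(a), no Laurent coefficient of (\ref{eq:line}) has $(x,\xi)$ in its wave front set.

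Let $A_k(w)$ be the part of $A(w)$ of degree $k$. Since
$$
\sum_k A_k(n)\,t^k=L(n)\,t^{\deg L}\,v(\alpha+tn),
$$
we get $(x,\xi)\notin\WF(A_k(n))$. By Zariski density, each coefficient of the polynomial $A_k$ is a linear combination of finitely many of the values $A_k(n)$.
\end{proof}

We now return to our zeta function. Let $d_{\alpha,i}$ be the coefficient of $(z-\alpha)^{-i}$, $i\geq1$, in the meromorphic family of distributions $|f|^{-z}|\varphi|\,1_\Omega$. The poles $\alpha$ are positive rational numbers, and $\supp d_{\alpha,i}\subset\V$.

\begin{cor}
\label{cor:normals}
For every finite pair $(\lambda,\theta)$, the set $Z=\{x:\RLCT_x\leq(\lambda,\theta)\}$ is closed, and all its normals lie in $\Lambda_F$.
\end{cor}
\begin{proof}
We first observe that
\begin{equation}
\label{eq:support}
\RLCT_x=\min\{(\alpha,i):\ x\in\supp d_{\alpha,i}\}.
\end{equation}
Indeed, cover the fiber over $x$ of a resolution by finitely many charts centered on that fiber. As in \cite[Lemma 2.4]{Lin}, $\RLCT_x$ is the smallest pair given by the exponents in (\ref{eq:chart}), among the orthants that map into $\Omega$. No test function supported near $x$ produces a smaller pair. Every $\psi\geq0$ with $\psi(x)>0$ and small enough support produces this pair. This proves (\ref{eq:support}).

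It follows that $Z$ is a locally finite union of sets $\supp d_{\alpha,i}$, so it is closed. A normal to $Z$ at $x$ is a normal to any of these supports that contains $x$. By Theorem~\ref{thm:hormander}(b), it lies in some $\WF(d_{\alpha,i})$.

Now take $(h_j)=(f,\varphi,g_1,\ldots,g_l)$, and let $\chi$ be the indicator of $\{g_1>0,\ldots,g_l>0\}$. This set differs from $\Omega$ by a null set. So $d_{\alpha,i}$ is a coefficient of $v$ at $(-\alpha,1,0,\ldots,0)$, and Proposition~\ref{prop:wf} applies.
\end{proof}

\section{Stratifications}
\label{sec:strata}

In this section, we prove Theorem~\ref{thm:main} and compare it with Lin's conjecture.

Let $S\subset\{F=0\}$ be a real analytic submanifold. Near a point of $S$, choose real analytic coordinates $(s,y)$ with $S=\{y=0\}$. We say that $S$ is \emph{regular} if each of its points has a complex neighborhood on which
\begin{equation}
\label{eq:wf}
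|\partial_sF|\ \leq\ C\,|y|\,|\partial_yF|
\end{equation}
for some constant $C$. This is the strict Thom condition $w_F$ \cite{HMS}, and it does not depend on the coordinates. Passing to limits, it gives
\begin{equation}
\label{eq:wlambda}
|\sigma|\leq C\,|y|\,|\eta|\qquad\mbox{for all }\ (s,y;\,\sigma\cdot ds+\eta\cdot dy)\in W_F
\end{equation}
over that neighborhood.

\begin{thm}[Parusi\'nski \cite{P}, Brian\c con--Maisonobe--Merle \cite{BMM}]
\label{thm:thom}
Inequality (\ref{eq:wf}) holds along every stratum of a complex analytic Whitney stratification of $\{F=0\}$. In particular, real strata are regular.
\end{thm}

\begin{prop}
\label{prop:regular}
The pair $\RLCT_x$ is constant on every connected regular submanifold $S$.
\end{prop}
\begin{proof}
Otherwise, some set $Z$ as in Corollary~\ref{cor:normals} meets $S$ in a nonempty proper closed subset. Take coordinates $(s,y)$ around a boundary point of $Z\cap S$ in $S$. Choose a nearby point $s_1\in S\setminus Z$, and a point $s_0\in Z\cap S$ nearest to it. After moving $s_1$ halfway to $s_0$, the nearest point is unique.

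Let $(s_M,y_M)$ minimize
$$
h_M=|s-s_1|^2+M|y|^2
$$
over the intersection of $Z$ with a fixed compact neighborhood of $(s_0,0)$. The minimum is at most $|s_0-s_1|^2$, so $y_M\to0$ as $M\to\infty$. Uniqueness of the nearest point then gives $s_M\to s_0$, and therefore $M|y_M|^2\to0$.

For large $M$, the covector $dh_M$ is a normal to $Z$ at $(s_M,y_M)$. By Corollary~\ref{cor:normals} and (\ref{eq:wlambda}),
$$
|s_M-s_1|\leq C\,M|y_M|^2\longrightarrow0 .
$$
This contradicts $s_0\neq s_1$.
\end{proof}

The next result is a form of the equimultiplicity criterion of Teissier \cite{T} and Henry--Merle--Sabbah \cite{HMS}. We include a proof of the direction we need.

\begin{prop}
\label{prop:equi}
If $e$ is constant on a real analytic submanifold $S\subset\{F=0\}$, then $S$ is regular.
\end{prop}
\begin{proof}
Work near a point $x\in S$, and let $S_\C$ be the complexification of $S$. The sets $\{e\geq k\}$ are closed and complex analytic, so $e$ is constant on $S_\C$ near $x$. Thus $W_F$ is equimultiple along the submanifold $Y=S_\C\times\{0\}$. The ideal of $Y$ is $\mathfrak p=\langle y,\sigma,\eta\rangle$.

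If a pure-dimensional space is equimultiple along a submanifold, then the analytic spread of the ideal of that submanifold equals its height \cite[Theorem 4]{Lip}. So the normalized blowup $\widetilde W\to W_F$ of $\mathfrak p$ has fibers of dimension $d-\dim Y$ over $Y$. Each component of its exceptional divisor has dimension $d$. Hence the image of each component contains an open subset of $Y$.

Apply Theorem~\ref{thm:thom} to a Whitney stratification in which $S_\C$ is a union of strata. It shows that (\ref{eq:wlambda}) holds locally along a dense open subset of $S_\C$. Therefore each coordinate $\sigma_i$ vanishes along each exceptional component to at least the order of $\mathfrak p^2$. By normality, $\sigma_i\in\mathfrak p^2\mathcal O_{\widetilde W}$. Since the blowup is proper, we obtain
$$
|\sigma|\leq C\,(|y|^2+|\xi|^2),\qquad \xi=(\sigma,\eta),
$$
on a neighborhood of $(x,0)$ in $W_F$.

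Where $y\neq0$ and $dF\neq0$, substitute $\xi=|y|\,dF/|dF|$. This gives $|\partial_sF|\leq2C\,|y|\,|dF|$, which holds everywhere nearby by continuity. For small $y$ it implies (\ref{eq:wf}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from Theorem~\ref{thm:thom} and Proposition~\ref{prop:regular}.

The sets in part (b) are semianalytic, but they need not be manifolds. Any two points of one component are joined within it by a finite chain of arcs $\gamma$, each analytic on a neighborhood of $[0,1]$. It is enough to prove constancy along one such arc.

Pull back all the data by the submersion
$$
\R\times\R^d\to\R^d,\qquad (s,y)\mapsto\gamma(s)+y .
$$
In suitable coordinates this only adds a variable on which nothing depends. So the threshold and the invariant $e$ of the new data at $(s,0)$ equal those of the old data at $\gamma(s)$. The new $F$ vanishes on $[0,1]\times\{0\}$, and the new $e$ is constant there. By analyticity, both statements persist on a slightly longer open segment. This segment is a submanifold, so Propositions~\ref{prop:equi} and~\ref{prop:regular} apply.
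\end{proof}

\begin{cor}
\label{cor:closed}
Each set $Z$ in Corollary~\ref{cor:normals} is a finite union of real strata. If $\RLCT_\Omega$ is finite, it is attained on a compact real stratum.
\end{cor}
\begin{proof}
The real strata are locally finite and $Z$ is compact. A stratum of smallest dimension in $Z$ is closed, because its frontier would lie in strata of $Z$ of lower dimension.
\end{proof}

\begin{example}
\label{ex:false}
We test Lin's conjecture at interior points, with $\varphi=1$.

For $f=(x^2+y^2-z^2)^2$, blowing up the origin shows that the threshold is $(1/2,1)$ at every point of the cone. This level set is not a manifold, and the order takes the values $2$ and $4$ on it.

For $f=x^2+y^2z^2$, the points of order $2$ form two crossing lines, which again is not a manifold. The threshold is $(1,2)$ at the origin and $(1,1)$ at the other points of these lines. So neither partition refines the other in general.

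Finally, $f=(x^2+y^2+z^2)^2\,((x-1)^2+y^{10}+z^{10})$ has two zeros. The zero of order $4$ has threshold $3/4$, while the zero of order $2$ has the smaller threshold $7/10$. \qed
\end{example}

\begin{example}
Connectedness of the real part is needed in Theorem~\ref{thm:main}. For $f=(x^2-y^2z)^2$, the punctured $z$-axis is one complex Whitney stratum. The threshold is $(1/2,2)$ where $z>0$ and $(1/2,1)$ where $z<0$. \qed
\end{example}

\section{Locating the Smallest Threshold}
\label{sec:locate}

In this section, the data are polynomials. We apply Corollary~\ref{cor:normals} at the point of a sublevel set that is nearest to $u$. For the general relation between conormal varieties and limits of critical points, see \cite{MRW}.

\begin{proof}[Proof of Theorem~\ref{thm:locate}]
The variety $W_F\subset\C^{2d}$ is irreducible of dimension $d+1$, so $\dim\Lambda_F\leq d$. Consider the map $\rho:W_F\to\C^d$ given by $\rho(x,\xi)=x-\xi$. For $u$ outside a proper algebraic subset, $F(u)\neq0$ and $\rho^{-1}(u)\cap\Lambda_F$ is finite. Fix such a real $u$. We claim that
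\begin{equation}
\label{eq:endpoints}
P_u=\{x:\ (x,x-u)\in\Lambda_F\}.
\end{equation}
The inclusion from left to right holds because $W_F$ is closed. Conversely, every component of $\rho^{-1}(u)$ has dimension at least one. So each point of the finite set $\rho^{-1}(u)\cap\Lambda_F$ is a limit of points $(\omega,\omega-u)\in W_F$ with $F(\omega)\neq0$. Near a zero of $F$, all critical points of $F$ lie in $\{F=0\}$. Hence $\nabla F(\omega)\neq0$, and $\omega-u$ is a multiple of $\nabla F(\omega)$. This proves (\ref{eq:endpoints}).

Next we count. Since $P_u$ is finite, the components of $C_u$ that meet $\{F=0\}$ are curves. Rotate the coordinates so that $x_1\neq u_1$ for all $x\in P_u$. Near $P_u$ and off $\{F=0\}$, the set $C_u$ is then defined by
$$
(\omega_1-u_1)\,\partial_iF=(\omega_i-u_i)\,\partial_1F,\qquad i=2,\ldots,d.
$$
Our curves are therefore irreducible components of the zero set of $d-1$ polynomials of degree at most $D$. By B\'ezout's theorem, their total degree is at most $D^{d-1}$. They meet $\{F=0\}$ in at most $D^d$ points.

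Lastly, let $Z'$ be a connected component of $Z=\{x:\RLCT_x\leq(\lambda,\theta)\}$. It is compact, and it is open in $Z$ by Corollary~\ref{cor:closed}. Let $x$ be a point of $Z'$ nearest to $u$. We have $x\neq u$ because $F(u)\neq0$, so $x-u$ is a normal to $Z$ at $x$. Corollary~\ref{cor:normals} and (\ref{eq:endpoints}) give $x\in P_u$.
\end{proof}

The next example shows that complex points are needed in both Theorem~\ref{thm:main} and Theorem~\ref{thm:locate}.

\begin{example}
\label{ex:real}
Let $\Omega$ be a ball around the origin of $\R^3$, let $\varphi=1$, and let
$$
f=s^4x^2y^2+x^4+y^6 .
$$
The real zero set is the $s$-axis, and $f$ has order $4$ along it. The function $f$ is the sum of squares of the generators of the monomial ideal $\langle s^2xy,x^2,y^3\rangle$, so its thresholds are given by Newton polyhedra \cite[Theorem 1.3]{Lin}.

Where $s\neq0$, the ideal is $\langle xy,x^2,y^3\rangle$, and the threshold of $f$ is $(1/2,2)$. At the origin, the identity
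$$
(1,1,1)=\tfrac12(2,1,1)+\tfrac14(0,2,0)+\tfrac16(0,0,3)
$$
shows that the ideal has threshold $(11/12,1)$. So $f$ has the smaller threshold $(11/24,1)$ there.

At real points, however,
$$
|\partial_xf|=|x|\,(2s^4y^2+4x^2)\geq4s^2x^2|y|,\qquad\mbox{so}\qquad
|\partial_sf|\leq|s|\,|y|\,|\partial_xf| .
$$
Thus the real version of (\ref{eq:wf}) holds for $f$ along the whole axis. In particular, every limit of real gradient directions at the origin is perpendicular to the axis. If $u_1\neq0$, no real branch of $C_u$ reaches the origin. By Theorem~\ref{thm:locate}, a complex branch does when $u$ is generic. \qed
\end{example}

\section{Applications to Statistical Models}
\label{sec:stat}

Consider a discrete model with a polynomial parametrization $p$, and a true distribution $q$ with positive entries. By \cite[Theorem 1.2]{Lin}, the thresholds of its Kullback-Leibler function are those of the polynomial $f=\sum(p_i-q_i)^2$. If the prior and the boundary are also polynomial, Theorem~\ref{thm:locate} reduces the learning coefficient to finitely many local computations at explicit points.

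In this section, we describe the limiting posterior and then study the dependence on the true distribution. To isolate the mass that the posterior puts on one stratum, we magnify the directions normal to it. Inequality (\ref{eq:wf}) is preserved by this magnification.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $(\lambda,\theta)=\RLCT_\Omega$, and put
$$
\nu_*=(-1)^\theta d_{\lambda,\theta}=\lim_{z\uparrow\lambda}\,(\lambda-z)^\theta\,|f|^{-z}|\varphi|\,1_\Omega .
$$
This is a limit of positive measures on a compact set. So $\nu_*$ is a positive measure, and the convergence holds against all continuous functions. By (\ref{eq:support}), its support is $\{x:\RLCT_x=(\lambda,\theta)\}$. For smooth $\psi>0$, the expansion in \cite[Theorem 2.10]{Lin} gives
$$
\int_\Omega e^{-N|f|}|\varphi|\,\psi\,d\omega\ \sim\ \frac{\Gamma(\lambda)}{(\theta-1)!}\,\langle\nu_*,\psi\rangle\,N^{-\lambda}(\log N)^{\theta-1}.
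$$
Hence $\nu_N$ converges weakly to $\nu=\nu_*/\nu_*(\Omega)$.

It remains to show that the restriction of $\nu_*$ to a real stratum $S$ has an analytic density. Take coordinates $(s,y)$ as in (\ref{eq:wf}), with $y\in\R^r$, and write this restriction as $a(s)\otimes\delta(y)$ for a measure $a$. Let $\Phi(s,y',\tau)=(s,\tau y')$. Near a point $(s_0,0,0)$, consider the family
$$
v(z,w)=1_{\{\tau>0\}}\ |\tau|^{r-1+w}\ \big(|f|^{-z}|\varphi|\,1_\Omega\big)\circ\Phi .
$$
For a test function $\psi(s,y',\tau)$ and real numbers $z<\lambda$ and $w>0$, the substitution $y=\tau y'$ gives
$$
\langle v(z,w),\psi\rangle=\big\langle |f|^{-z}|\varphi|\,1_\Omega,\ \Psi_w\big\rangle,\qquad
\Psi_w(s,y)=\int_0^\infty\tau^{w-1}\,\psi(s,y/\tau,\tau)\,d\tau .
$$
The function $\Psi_w$ is continuous and compactly supported. As $w\downarrow0$, the functions $w\Psi_w$ stay uniformly bounded. They tend to $\psi(s,0,0)$ where $y=0$, and to $0$ where $y\neq0$. By dominated convergence,
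$$
\lim_{w\downarrow0}\ \lim_{z\uparrow\lambda}\ w\,(\lambda-z)^\theta\,v(z,w)=a(s)\otimes\delta(y',\tau).
$$

The left side is an iterated Laurent coefficient of the kind discussed before Proposition~\ref{prop:wf}, where the $h_j$ are $\tau$ and the pullbacks of $f,\varphi,g_1,\ldots,g_l$. Its wave front set therefore lies in $\Lambda_H$, where $H=\tau\cdot(F\circ\Phi)$. By (\ref{eq:wf}),
$$
|\partial_sH|\leq C\,|y'|\,|\partial_{y'}H|
$$
on a complex neighborhood. So every covector of $\Lambda_H$ at a point with $y'=0$ has zero $ds$-component. By Theorem~\ref{thm:hormander}(c), $a$ is real analytic.
\end{proof}

The singular information criterion of Drton and Plummer \cite{DP} uses the learning coefficient at generic distributions of a submodel. Over the real numbers, different open regions of a submodel can have different generic values. Our last theorem says where the boundaries between such regions can lie.

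Let $f(\omega,s)$ be real analytic on $U\times B$, where $B\subset\R^k$ is a connected open set that parametrizes the true distribution. Assume that $f(\cdot,s)\not\equiv0$ for each $s$. Keep $\varphi$ and $\Omega$ fixed, and form $F(\omega,s)$ as before. Write $Z(N,s)$ and $\RLCT_\Omega(s)$ for the Laplace integral and the threshold of $f(\cdot,s)$. Define the \emph{discriminant}
$$
\Sigma=\{s\in B:\ (\omega,s;\,\sigma\cdot ds)\in\Lambda_F\ \mbox{ for some }\omega\in\Omega\mbox{ and }\sigma\in\C^k\setminus\{0\}\}.
$$

\begin{thm}
\label{thm:family}
The set $\Sigma$ is closed in $B$ and has measure zero. For each connected component $B'$ of $B\setminus\Sigma$, there is a pair $(\lambda,\theta)$, possibly $\infty$, such that
\begin{enumerate}
\item[a.] $\RLCT_\Omega(s)=(\lambda,\theta)$ for almost every $s\in B'$, and
\item[b.] for every $t<\lambda$, we have $Z(N,s)=O(N^{-t})$ uniformly on compact subsets of $B'$.
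\end{enumerate}
In particular, the learning coefficient is at least $\lambda$ at every point of $B'$.
\end{thm}
\begin{proof}
The set $\Sigma$ is closed because $\Omega$ is compact. By (\ref{eq:wlambda}) with $y=0$, a covector in $\Lambda_F$ at a real point annihilates the real stratum through that point. So $\Sigma$ consists of critical values of the projections of the real strata to $B$, and Sard's theorem applies.

Let $m(s)$ be the minimum over $\omega\in\Omega$ of the local thresholds at $(\omega,s)$, computed in all $d+k$ variables. A set $\{s:m(s)\leq(\lambda',\theta')\}$ is the projection of a set $Z$ from Corollary~\ref{cor:normals}, so it is closed. If it met $B'$ in a nonempty proper subset, a nearest point argument would give it a normal $\sigma$ at a point of $B'$. Then $\sigma\cdot ds$ would be a normal to $Z$, and that point would lie in $\Sigma$. Hence $m$ has a constant value $(\lambda,\theta)$ on $B'$.

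Now resolve $F$ locally in all $d+k$ variables. Almost every $s$ is a regular value of the projection to $B$ on every stratum of the normal crossing divisor. At each point of the divisor over such an $s$, the local equations of the divisor and the functions $s_1,\ldots,s_k$ are part of one coordinate system. The fiber over $s$ is then a resolution of $F(\cdot,s)$, with the same exponents and the same orthants in (\ref{eq:chart}). So $\RLCT_\Omega(s)=m(s)$, which proves (a).

For (b), fix $n\geq1$ and consider the function $\prod_{i=1}^nf(\omega_i,s)$ on $\Omega^n\times B$ with the product prior. Its hypersurface is defined by $F_n=\prod_iF(\omega_i,s)$. We claim that its discriminant misses $B'$. By the definition of $\Sigma$, each point of $\Omega\times B'$ has a complex neighborhood on which $|\partial_sF|\leq C(|F|+|\partial_\omega F|)$. By the product rule, $F_n$ satisfies an inequality of the same form. Near a zero of $F_n$, the \L ojasiewicz gradient inequality gives $|F_n|=o(|dF_n|)$, so the term $|F_n|$ can be absorbed. This proves the claim.

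The zeta function of the product at $s$ is $\zeta(z,s)^n$, where $\zeta(z,s)$ belongs to $f(\cdot,s)$. Its smallest pole is $\lambda$ for almost every $s\in B'$. Apply the proof of (a) to the product. It shows that over $B'$, no local threshold of the product in all $nd+k$ variables has a pole below $\lambda$. Hence $\zeta(t,s)^n$ is locally integrable on $B'$ for $0<t<\lambda$.

We have $Z(N,s)\leq CN^{-t}\zeta(t,s)$. Since $f$ is locally Lipschitz, we also have $Z(N,s_0)\leq C\,Z(N,s)$ when $|s-s_0|\leq1/N$. Therefore, for large $N$ and locally uniformly in $s_0\in B'$,
$$
N^{-k}Z(N,s_0)^n\ \leq\ C'\int_{|s-s_0|\leq1/N}Z(N,s)^n\,ds\ \leq\ C''N^{-nt}.
$$
So $Z(N,s_0)=O(N^{-t+k/n})$. As $n$ and $t<\lambda$ are arbitrary, (b) follows.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} holds at every point of a real stratum, while Theorem~\ref{thm:family}(a) allows a null set of exceptions. We have not shown that this set is empty. Likewise, we do not know whether a density $a_S$ in Theorem~\ref{thm:limit} can have zeros without vanishing identically.
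\end{remark}

\end{document}
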